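# The Time to Stability in Two-Sided Bandits: Tight Bounds for Public, Private and Unknown Arm Preferences in Balanced Random Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how soon a repeated matching market with bandit feedback can become stable, and how the answer depends on who knows the arms' preferences. Pokharel and Das distinguish three models, in which these preferences are common knowledge, private to the arms, or unknown even to the arms. We determine the optimal number of rounds in each model for their first experimental benchmark: $n$ players and $n$ arms, independent uniformly random rankings, evenly spaced mean rewards with gap $\Delta$, and unit Gaussian noise. The three answers are
$$\Theta(\ln^2 n+\Delta^{-2}\ln\ln n),\qquad \Theta(n+\Delta^{-2}\ln\ln n),\qquad \Theta(n+\Delta^{-2}\ln n).$$
For $\Delta=1$ they are asymptotic to $\ln^2 n$, $n$ and $n$. The lower bounds hold for every algorithm, whichever stable matching it aims for. The upper bounds are attained by decentralized algorithms that know $n$ and $\Delta$ and signal through the publicly observed matching.

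## 1 Introduction

In the classical theory of two-sided matching [6], agents know their preferences. In two-sided bandits, introduced by Das and Kamenica [5], they learn them from the rewards of repeated matches. The proposers are called *players* and the receivers *arms*. Liu et al. [11] analyzed a decentralized algorithm, CA-UCB, for players who know the arms' rankings. Pokharel and Das [15] weakened this assumption twice. Their OCA-UCB handles arms whose rankings are private, and their PCA-SCA is designed for arms that must also learn. From their analysis and from simulations with up to 20 agents per side, they conclude that the first weakening costs little and that the second is substantially harder. These comparisons concern particular algorithms, so they leave open what the information itself is worth.

Existing bounds do not settle this question. In an $n\times n$ market, general algorithms explore for order $n\Delta^{-2}$ rounds, up to logarithms [1, 10, 19], and the same order suffices under two-sided uncertainty [1]. Hosseini et al. [8] show that when arm preferences are known, arm-proposing deferred acceptance (DA) needs to sample only an "envy set" of pairs. Combined with Pittel's estimates [13], this gives $\tilde O(n\Delta^{-2})$ sequential samples in a random market.

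The bandit lower bounds of [1, 3, 17] concern a fixed instance with a long horizon or a small error probability. The quadratic query lower bounds for stable marriage concern worst-case preferences [7]. Polylogarithmically many rounds of interviews suffice for *interim* stability [2], but that notion does not rule out blocking pairs under the true preferences.

### Contributions

We determine the optimal time to stability in all three models, for balanced, uniformly random markets with evenly spaced means.

| Arm preferences | Any gap $\Delta$ | $\Delta=1$ |
|---|---|---|
| Common knowledge (APCK) | $\Theta(\ln^2 n+\Delta^{-2}\ln\ln n)$ | $(1+o(1))\ln^2 n$ |
| Known but private (APKP) | $\Theta(n+\Delta^{-2}\ln\ln n)$ | $(1+o(1))\,n$ |
| Unknown (APU) | $\Theta(n+\Delta^{-2}\ln n)$ | $(1+o(1))\,n$ |

Each bound is the sum of a *search* term and a *noise* term, and each loss of information affects one of them.

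First, privacy raises the search term from $\ln^2 n$ to $n$. At the gap $\Delta=1$ used in [15], this is the expensive step, and removing the arms' self-knowledge then costs nothing to first order. For optimal algorithms in large markets, the order of difficulty is thus the reverse of the one suggested by the simulations.

Second, uncertainty on the arms' side raises the noise term from $\Delta^{-2}\ln\ln n$ to $\Delta^{-2}\ln n$. The difficulty in these lower bounds is that a random market has many stable matchings, and an algorithm may look for one that is unusually insensitive to noise. We show that no such matching exists.

Our algorithms take the use of arm-proposing DA from [8], and the idea of signalling through play from [4, 10, 19]. Pokharel and Das deliberately avoid such signalling. Our lower bounds hold with or without it.

## 2 Setting

There are $n$ players and $n$ arms. Player $i$ gives arm $a$ the rank $r_i(a)$, and arm $a$ gives player $i$ the rank $s_a(i)$, where rank 1 is best. In the **balanced random market**, the $2n$ rankings are independent and uniform, and a match with a partner of rank $r$ pays an independent $\mathcal N(\Delta(n+1-r),1)$ reward. The agents have public indices and know $n$ and $\Delta$. The gap $\Delta>0$ may depend on $n$ in any way.

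In each round, every player attempts one arm, and every attempted arm accepts one player. Only matched agents receive rewards. The resulting matching $m(t)$ is public. A matching is *stable* if it is perfect and no player and arm prefer each other to their partners. Players never know their own rankings in advance. The three models of [15] are as follows.

- **APCK.** Everyone knows the arms' rankings. Each arm accepts its favorite proposer.
- **APKP.** Each arm accepts its favorite proposer and discloses nothing else about its ranking.
- **APU.** No one knows the arms' rankings. Each arm chooses by a rule that uses its past observations, and this rule is part of the algorithm.

Write $\ell=\ln n$. "With high probability" (whp) means with probability tending to 1 as $n\to\infty$, over the market, the rewards and the algorithm.

**Definition 1 (Time to Stability).** An algorithm *settles by* $T$ if whp it plays one fixed stable matching in all rounds $t\ge T$. Stability is *out of reach up to* $T$ if
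$$\sup_{\text{algorithms}}\ \sup_{t\le T}\ \Pr[m(t)\text{ is stable}]\to0.$$
The supremum includes centralized algorithms that pool all observed rewards.

The table reports the first round at which some algorithm is stable with probability at least $1/2$. Below, $\varepsilon\in(0,1/2)$ is any fixed number and $C$ is an absolute constant. The full algorithms and proofs are in the appendices.

## 3 APCK Model and Shortlist-DA

In the arm-optimal stable matching, whp every arm obtains one of its top $(1+o(1))\ell^2$ players [16]. These shortlists are common knowledge, so the players can sample all shortlisted pairs in parallel. The arms that shortlist a given player are scattered across her ranking, and almost all comparisons between them are easy. *Shortlist-DA* resamples the few close comparisons, publishes each player's order, and plays the outcome of arm-proposing DA.

**Theorem 1 (Common Knowledge).** *In the APCK model on the balanced random market:*

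*(a) stability is out of reach up to $\max\{(1-\varepsilon)\ln^2n,\ \tfrac14\Delta^{-2}\ln\ln n\}$;*

*(b) Shortlist-DA settles by $(1+\varepsilon)\ln^2n+C\Delta^{-2}\ln\ln n$.*

At constant gap, the market can therefore become exactly stable while each player has tried only polylogarithmically many arms.

## 4 APKP Model and Tournament-DA

When the rankings are private, the shortlists must be found through conflicts. *Tournament-DA* divides the players into about $n^{1/3}$ groups and sends each group to each arm once. Smaller contests then recover the shortlists, after which Shortlist-DA applies.

**Theorem 2 (Private Preferences).** *In the APKP model on the balanced random market:*

*(a) stability is out of reach up to $\max\{(1-\varepsilon)n,\ \tfrac14\Delta^{-2}\ln\ln n\}$;*

*(b) Tournament-DA settles by $n+\tilde O(n^{2/3})+C\Delta^{-2}\ln\ln n$.*

The linear lower bound arises because almost every player must propose to almost every arm.

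## 5 APU Model and Duel-DA

In *Duel-DA* the arms use the choice rule of PCA-SCA [15]. An arm finds the proposer with the highest upper confidence bound, and picks uniformly among the proposers whose intervals meet hers. We change only the confidence radius, to $4\sqrt{\ell/k}$ after $k$ samples.

The players first screen for their top $n^{0.3}$ or so arms. They then repeat two-player conflicts at these arms. A conflict with inconsistent outcomes reveals that the arm cannot yet separate the two players, and these pairs receive further samples.

**Theorem 3 (Unknown Preferences).** *In the APU model on the balanced random market:*

*(a) stability is out of reach up to $\max\{(1-\varepsilon)n,\ \tfrac14\Delta^{-2}\ln n\}$;*

*(b) Duel-DA settles by $n+\tilde O(n^{0.6})+C\Delta^{-2}\ln n$.*

The analysis of PCA-UCB in [15] waits until all intervals at every arm are disjoint. Its bound is informative only once every pair has more than $6\Delta^{-2}\ln t$ samples, which requires $t>6n\Delta^{-2}\ln t$. Theorem 3 replaces the product of $n$ and $\Delta^{-2}\ln n$ by their sum, and shows that no choice of rules for players and arms improves on that order.

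## 6 Conclusion and Future Work

On balanced random markets with evenly spaced means, the three information models form a strict hierarchy. Publishing the arms' rankings shortens the search, while the arms' self-knowledge reduces the cost of noise.

The results are asymptotic and say nothing quantitative about the small markets simulated in [15]. We have not treated unequal sides or correlated rankings. It also remains open how closely algorithms without signalling can approach these bounds.

## A Preliminaries

Throughout, $n$ is sufficiently large. For a perfect matching $M$, let $r_i(M)$ and $s_a(M)$ be the ranks that agents give their partners. Arm $a$ *admires* player $i$ if $s_a(i)<s_a(M)$. Let $u_i$ be the number of admirers of $i$, and let $v_a$ be the number of players who prefer $a$ to their partners. Put
$$U(M)=\sum_i u_i=\sum_a(s_a(M)-1),\qquad V(M)=\sum_a v_a=\sum_i(r_i(M)-1).$$

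We use three known results. Each also holds with the sides exchanged.

- **(F1)** [6, 12] In any market, possibly restricted to a set of admissible pairs, DA returns the stable matching that is best for every proposer and worst for every receiver.
- **(F2)** [13] The expected number of stable matchings is asymptotic to $n\ell/e$. In the arm-optimal one, $(U+n)/(n\ell)\to1$ and $(V+n)/(n^2/\ell)\to1$ in probability. Hence, for fixed $\delta>0$, whp every stable matching has $U+n\ge n\ell/2$ and $V+n\le(1+\delta)n^2/\ell$.
- **(F3)** [16] For fixed $\delta>0$, whp no arm makes more than $(1+\delta)\ell^2$ proposals in arm-proposing DA.

The earlier bound $O(\ell^2)$ of [14] can replace (F3) everywhere except in the leading constant of Theorem 1(b).

**Lemma A.1 (Conditioning on Stability).** *Fix $M$. Given the arms' rankings and the event that $M$ is stable, the players' rankings are independent. The ranks that $i$ gives to $M(i)$ and her admirers form a uniform $(u_i+1)$-subset of $[n]$, with $M(i)$ first. The same holds with the sides exchanged.*

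*Moreover, if events $B_M$ satisfy $\Pr[B_M\mid M\text{ stable}]\le q$ for all $M$, then the probability that $B_M$ holds for some stable $M$ is at most $qn\ell$.*

*Proof.* Given the arms' rankings, stability says exactly that each player puts her partner above her admirers. This constrains each player separately, and it constrains only the relative order of those $u_i+1$ arms. The last claim follows from a union bound and (F2). ∎

**Lemma A.2 (Ranks in Stable Matchings).** *Let $\Lambda=\lceil40\ell^4\rceil$. Whp every stable matching $M$ has the following properties.*

*(a) All but $o(n)$ agents have a partner of rank greater than $\sqrt\ell$.*

*(b) At least $n^{\varepsilon/2}$ arms have $s_a(M)>\lfloor(1-\varepsilon)\ell^2\rfloor$.*

*(c) $\max\{U(M),V(M)\}\ge n^{1.4}$.*

*(d) If $U(M)\le n\ell^2$, then $s_a(M)\le\Lambda$ for every arm $a$.*

*Proof.* (a) By (F2), at most $2n\ell^{-1/4}$ players have $r_i(M)>n\ell^{-3/4}$. The expected number of pairs in the whole market with $r_i(a)\le n\ell^{-3/4}$ and $s_a(i)\le\sqrt\ell$ is at most $n\ell^{-1/4}$. Markov's inequality gives the claim for arms, and symmetry gives it for players.

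(b) Let $d=\lfloor(1-\varepsilon)\ell^2\rfloor$. Condition on the stability of $M$ and on players' rankings for which $V(M)+n\le(1+\varepsilon/8)n^2/\ell$. By Lemma A.1 the events $s_a(M)>d$ are independent, and each has probability at least $\big(1-\frac{v_a+1}{n-d}\big)_+^d$. By convexity, their expected number is at least
$$n\exp\big(-(1+\varepsilon/4)d/\ell\big)\ge n^{3\varepsilon/4}.$$
So fewer than $n^{\varepsilon/2}$ of them occur with probability $\exp(-\Omega(n^{3\varepsilon/4}))$. Now apply Lemma A.1 and (F2).

(c) Otherwise at least $n/2$ pairs of $M$ have both ranks at most $5n^{0.4}$. The expected number of such pairs in the whole market is at most $25n^{0.8}$.

(d) Generate the rankings from independent uniform scores in $[0,1]$, written $X_{ia}$ for the player and $Y_{ia}$ for the arm, with smaller scores preferred. Let $x_i$ and $y_a$ be the scores that agents give their partners in $M$.

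Fix $M$ and $a$, and condition on all scores except $X_{ia},Y_{ia}$ for $i\ne M(a)$. Arm $a$ then lies in no blocking pair with probability $\prod_{i\ne M(a)}(1-x_iy_a)$. Stability also requires $M$ to be stable after $a$ and $M(a)$ are deleted, and the conditioning determines this event. By (F2), the expected number of pairs $(M,a)$ with $M$ stable and
$$y_a\sum_{i\ne M(a)}x_i>5\ell$$
is at most $n^2\cdot n\ell\cdot n^{-5}=o(1)$.

By Markov's inequality, whp at most $n/8$ pairs in the market have $s_a(i)\le3\ell^2$ and $X_{ia}\le\ell^{-3}$. If $U(M)\le n\ell^2$, at least half of the arms have $s_a(M)\le3\ell^2$. Thus $\sum_{i\ne M(a)}x_i\ge n/(4\ell^3)$, and so $y_a\le20\ell^4/n$ for every $a$. By a Chernoff bound, whp no arm has more than $\Lambda$ scores this small. ∎

## B Full Proof of the Lower Bounds

### B.1 The Search Term with Common Knowledge

**Lemma B.1.** *In APCK, stability is out of reach up to $(1-2\varepsilon)\ell^2$.*

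*Proof.* Fix $t\le(1-2\varepsilon)\ell^2$. Put $d=\lfloor(1-\varepsilon)\ell^2\rfloor$ and $k=\lceil n^{1-\varepsilon/4}\rceil$. We reveal $r_i(a)$ exactly whenever $i$ is matched to $a$, which only helps the algorithm.

The ranks can be generated lazily. Each player has an independent uniform permutation of $[n]$, whose entries are assigned in order to the new arms she is matched with. Given the history, her remaining ranks are assigned uniformly to her remaining arms, independently across players.

Call a player *lucky* if a rank at most $k$ has been revealed to her by round $t$. This requires such a rank among the first $d$ entries of her permutation. These latter events have probability at most $dk/n$, and they are independent of each other and of the arms' rankings. With $c=\lceil8/\varepsilon\rceil$, the probability that some arm has $c$ lucky players in its top $d$ is at most $n(d^2k/n)^c=o(1)$. Also, whp each player is in the top $d$ of at most $2d$ arms.

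Suppose that these two properties and Lemma A.2(b) hold, and that $m(t)$ is stable. At least $n^{\varepsilon/2}$ arms admire all of their top $d$ players. Since $d>t+c$, each of these arms admires an unlucky player to whom it has never been matched. So the following event $E$ holds: $m(t)$ is perfect, and at least $n^{\varepsilon/2}/(2d)$ unlucky players have an admirer whose rank is unrevealed.

The history determines $E$. Given a history in $E$, choose one such admirer for each of these players. Independently for each player, the admirer lies in her top $k$ with probability at least $k/n$. Her partner does not, so the pair then blocks. Hence
$$\Pr[m(t)\text{ stable}]\le o(1)+\exp\big(-n^{\varepsilon/4}/(2d)\big)=o(1).\qquad∎$$

### B.2 The Search Term without Common Knowledge

**Lemma B.2.** *In APKP and APU, stability is out of reach up to $(1-\varepsilon)n$.*

*Proof.* Whenever $i$ attempts $a$, we *open* the pair and reveal both $r_i(a)$ and $s_a(i)$. These ranks suffice to simulate every conflict and reward in either model. Generate them lazily from one independent uniform permutation per agent. After $t\le(1-\varepsilon)n$ rounds, at least $\varepsilon n^2$ pairs are still closed.

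Let $d=\lfloor\sqrt\ell\rfloor$ and $\delta=\varepsilon/4$. Call an agent *vulnerable* if its partner in $m(t)$ has rank greater than $d$ and at least $\delta d/2$ of its ranks $1,\dots,d$ are unassigned.

By Chebyshev's inequality, the last $\lceil\delta n\rceil$ entries of a permutation contain fewer than $\delta d/2$ of these ranks with probability at most $4/(\delta d)$. Whp this happens for only $o(n)$ agents. Agents with fewer than $\delta n$ closed pairs account for at most $2\delta n^2$ closed pairs. By Lemma A.2(a), outside an event of probability $o(1)$, stability of $m(t)$ therefore implies that at least $\varepsilon n^2/3$ closed pairs join two vulnerable agents.

Condition on a history with this last property. Let $W$ count those pairs for which both ranks turn out to be at most $d$. Each such pair blocks, and
$$\mathbb E W\ge\frac{\varepsilon n^2}{3}\Big(\frac{\delta d}{2n}\Big)^2\to\infty.$$
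The indicators of two disjoint pairs are independent. Those of two pairs sharing an agent are nonpositively correlated, because that agent's ranks are drawn without replacement. Thus $\operatorname{Var}W\le\mathbb EW$, and $\Pr[W=0]\le1/\mathbb EW=o(1)$. ∎

### B.3 From Noise to Erased Comparisons

Call the two arms at ranks $2k-1$ and $2k$ of a player a *twin*. Independently of the market, *erase* each twin independently with probability $\eta$. Player $i$ is *critical* for $M$ if $M(i)$ forms an erased twin with one of her admirers. Let $Z(M)$ be the number of critical players, and put $\omega=\lfloor\ell^{1/4}\rfloor$.

**Lemma B.3 (Erasure Coupling).** *Suppose $\eta\le\frac12e^{-t\Delta^2}$. In each of the three models, the erasures can be coupled with the rewards so that every algorithm satisfies*
$$\Pr[m(t)\text{ stable and }Z(m(t))>\omega]\le2^{-\omega}.$$
*In APU the same holds with the roles of players and arms exchanged.*

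*Proof.* Draw in advance the first $t$ rewards of every agent from every partner. Reveal the arms' rankings and rewards, the algorithm's randomness, and the unordered twin at each position of each player's ranking. What remains of the market is one independent fair bit per twin, giving its order.

Depending on this bit, the player's $2t$ rewards from the twin have law $P_0$ or $P_1$, with $\mathrm{KL}(P_0,P_1)=t\Delta^2$. The Bretagnolle–Huber inequality [18, Lemma 2.6] gives
$$\int\min(dP_0,dP_1)\ge\tfrac12e^{-\mathrm{KL}(P_0,P_1)}\ge\eta.$$
So we can write $P_b=\eta Q+(1-\eta)Q_b$ with a common law $Q$. Draw the rewards from $Q$ if the twin is erased, and from $Q_b$ otherwise.

Now also reveal the set of erased twins, all other bits, and all rewards. This determines $m(t)$ and $Z(m(t))$, while the erased bits remain independent and fair. Each critical player therefore lies in a blocking pair with the other arm of her twin with probability $1/2$, independently.

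In APU the arms also act only on their observations, so the argument applies with the sides exchanged. ∎

**Lemma B.4 (Matchings with Many Admirers).** *The probability that some stable $M$ has $U(M)\ge u$ and $Z(M)\le\omega$ is at most $n\ell\,2^\omega e^{-\eta u/(4n)}$.*

*Proof.* Condition as in Lemma A.1, and take a player with $u_i\ge1$. Her partner has rank $r$ and an admirer has rank $r+1$ with probability $\binom{n-r-1}{u_i-1}\big/\binom n{u_i+1}$. These numbers are nonincreasing in $r$ and sum to $(u_i+1)/n$, so odd values of $r$ contribute at least half of the sum.

Players are thus critical independently, with probabilities at least $\eta u_i/(2n)$. It follows that $\mathbb E\,2^{-Z(M)}\le e^{-\eta U(M)/(4n)}$. Apply Markov's inequality and Lemma A.1. ∎

This union bound is too weak near the arm-optimal matching. There we use a variant of Irving's algorithm for super-stable matchings [9] that may overlook a few ties.

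**Lemma B.5 (Matchings with Few Admirers).** *Let $\eta=\ell^{-1/2}$. Whp no stable $M$ has $U(M)\le n\ell^2$ and $Z(M)\le\omega$.*

*Proof.* Let $D=\lceil\ell^9\rceil$. For each $J\subseteq[D]$ with $|J|\le\omega$, define a process $\mathcal P_J$ as follows.

- In each step, the free arm of lowest index proposes to the next player on its list.
- The player accepts exactly when this is the best proposal she has ever received. She then dismisses any arm she held.
- A twin is *completed* when both of its arms have proposed to its player. A *tie* occurs when a proposal completes an erased twin consisting of the player's two best proposals so far.
- At the $j$-th tie of the process, if $j\notin J$, the player also dismisses the better arm and holds nothing.

The process *succeeds* when no arm is free. It *aborts* if the arm due to propose has already made $\Lambda$ proposals, if a player has received more than $2\Lambda$ proposals, or if more than $D$ twins have been completed.

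On success, every player holds the best proposal she has received. The resulting matching is therefore stable, and the number of steps equals its value of $U+n$.

**Step 1: a matching as in the statement makes some $\mathcal P_J$ succeed.** Whp, (F2) and Lemma A.2(d) hold, and each player is in the top $\Lambda$ of at most $2\Lambda$ arms. Also whp, at most $D$ twins consist of two arms that both rank the twin's player in their top $\Lambda$, since the expected number is at most $\Lambda^2/2$.

Assume these events, and let $M$ be as in the statement. Construct $J$ during the run, by including a tie at player $i$ exactly when its better arm is $M(i)$.

We claim that no arm is ever rejected or dismissed by its partner in $M$. As long as this is true, every proposer to $i$ is $M(i)$ or an admirer of $i$. By stability, $M(i)$ is the best of these. So $M(i)$ is accepted and never displaced, and a tie involving it belongs to $J$. This proves the claim by induction.

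The ties in $J$ occur at distinct critical players, so $|J|\le\omega$. By the claim and the assumed events, the process never aborts, and in particular $J\subseteq[D]$. It succeeds within $U(M)+n$ steps. By (F2), it does so at a step in
$$I=[\,n\ell/2,\ n\ell^2+n\,].$$

**Step 2: a fixed $\mathcal P_J$ is unlikely to succeed in $I$.** Reveal the market as the process runs. Given the past, the target of a proposal is uniform among the at least $n-\Lambda$ players whom the arm has not approached. The arm's rank is uniform among the target's at least $n-2\Lambda$ unused ranks. A newly completed twin is erased with probability $\eta$. The counts below are compared with binomial variables through their conditional probabilities, using independent dummy trials once the process has stopped.

Fix an integer $s\in[n\ell/4,\,2n\ell^2]$, and put
$$\rho=2\lceil n^2/s\rceil,\qquad h=\Big\lfloor\frac{\eta s}{1000n}\Big\rfloor\ge\frac{\sqrt\ell}{5000}.$$
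Then $2n^2/s\le\rho\le3n^2/s\le n$. Call a player *high* once she has received a proposal of rank at most $\rho$. We make three estimates.

(i) While fewer than $n/2$ players are high, a step creates a new high player with probability at least $\frac{n/2-\Lambda}{n}\cdot\frac\rho n\ge0.9n/s$. So, except with probability $e^{-\Omega(n)}$, after $s$ steps the process has stopped or at least $n/2$ players are high.

(ii) After step $s$, *mark* a high player when she has a tie and had no completed twin before. A mark results if the proposal goes to such a player, takes the twin rank of her best proposal, and that twin is erased. When at least $n/2$ players are high, this has probability at least
$$\frac{n/2-\Lambda-D}{n}\cdot\frac1n\cdot\eta\ge\frac\eta{3n}.$$
So, except with a further probability $e^{-\Omega(h)}$, by step $1.01s$ the process has stopped or $h$ distinct players are marked. Consider only the first $h$ marked players.

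(iii) A step brings a proposal of rank at most $\rho$ to one of these players, already marked, with probability at most $\frac h{n-\Lambda}\cdot\frac\rho{n-2\Lambda}\le4h/s$. The expected number of such steps in $(s,1.05s]$ is at most $h/5$. Except with probability $e^{-\Omega(h)}$, there are at most $h/2$ of them.

A marked player whose tie is outside $J$ holds nothing until she receives a proposal counted in (iii). Since $h/2>\omega$, some player holds nothing at every step in $[1.01s,1.05s]$ that the process reaches. The probability of success in this interval is therefore $e^{-\Omega(\sqrt\ell)}$.

Finally, $O(\ln\ell)$ such intervals cover $I$, and there are at most $(D+1)^\omega=e^{O(\ell^{1/4}\ln\ell)}$ sets $J$. By a union bound, whp no $\mathcal P_J$ succeeds in $I$. Together with Step 1, this proves the lemma. ∎

### B.4 Putting It Together

Lemma B.1, applied with $\varepsilon/2$, and Lemma B.2 give the search terms.

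Suppose $t\le\frac14\Delta^{-2}\ln\ell$. Lemma B.3 applies with $\eta=\ell^{-1/2}$. By Lemma B.4 with $u=n\ell^2$ and by Lemma B.5, whp every stable matching has $Z>\omega$. So $\Pr[m(t)\text{ stable}]=o(1)$ in all three models.

Now suppose that the model is APU and $t\le\frac14\Delta^{-2}\ell$. Lemmas B.3 and B.4 with $\eta=n^{-0.3}$ give
$$\Pr[m(t)\text{ stable and }U(m(t))\ge n^{1.4}]\le2^{-\omega}+n\ell\,2^\omega e^{-n^{0.1}/4}=o(1).$$
Exchanging the sides gives the same bound for $V$, and Lemma A.2(c) finishes this case.

All estimates are uniform in $t$, in $\Delta$ and in the algorithm. This proves part (a) of Theorems 1–3. ∎

## C Full Algorithms and Proof of the Upper Bounds

Put $\sigma=1/\Delta$ and $L=\lceil(1+\varepsilon/2)\ell^2\rceil$. An average of $k$ rewards gives a Gaussian estimate of a rank with variance $\sigma^2/k$. We view sets of player–arm pairs as bipartite graphs. If one of the high-probability events below fails, the algorithm may act arbitrarily.

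### C.1 Preliminaries for the Algorithms

The players use three procedures, all scheduled from public information.

**Sampling.** By Kőnig's theorem, a public graph of maximum degree $d$ splits into $d$ matchings. Extend each to a perfect matching. Every edge can then be sampled $k$ times in $dk$ rounds.

**Contests.** A *contest* sends two specified players, and no others, to a specified arm. If each agent occurs in at most $d$ contests of a public list, greedy scheduling completes the list in $3d$ rounds. Idle players attempt an arm that hosts no contest.

**Broadcast.** Suppose that each player has a message of $q\ge\ell$ symbols in $\mathbb Z_n$. In round $t$, player $i$ attempts the arm whose index is her next unsent symbol plus $\xi_{i,t}$, where the $\xi_{i,t}$ are public, independent and uniform in $\mathbb Z_n$. If she is matched, everyone decodes the symbol. Players who have finished send zeros.

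In each round a player is alone at her arm with probability at least $1/e$, whatever the past. By a Chernoff bound, all messages are public after $20q$ rounds, except with probability at most $ne^{-2q}=o(1)$. By averaging, the shifts can be fixed in advance without lowering an algorithm's overall success probability. No shared randomness is therefore needed.

Next we show that close comparisons are sparse. Define
$$H(R,S)=\{(i,a):r_i(a)\le R,\ s_a(i)\le S\}.$$
An edge $(i,a)$ of this graph is *$w$-crowded* if another of its edges $(i,b)$ has $|r_i(a)-r_i(b)|\le w$.

**Lemma C.1 (Close Comparisons).** *Let $\theta=wRS^2/n^2$. The expected number of $w$-crowded edges is at most $2n\theta$. If $\theta\le n^{-0.1}$, then whp every agent meets at most 60 of them. The same holds with the sides exchanged.*

*Proof.* Each player has at most $Rw$ pairs of arms in her top $R$ whose ranks differ by at most $w$. Both arms of such a pair are her neighbors with probability $(S/n)^2$. This gives the expectation.

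Sort a player's neighbors by rank, and cut the list at gaps larger than $w$. A piece of size $c\ge2$ contains at least $c/3$ disjoint close pairs. So 60 crowded edges give 20 disjoint close pairs, which has probability at most $\theta^{20}$.

For an arm $a$, choose 20 players from its top $S$, in at most $S^{20}$ ways. They all rank $a$ in their top $R$ with probability $(R/n)^{20}$. For each of them choose another arm $b_i$ within $w$ ranks of $a$, in at most $(2w)^{20}$ ways. The probability that $s_{b_i}(i)\le S$ for all of them is at most $(S/n)^{20}$. So $a$ meets 20 crowded edges with probability at most $(2\theta)^{20}$.

A union bound over the agents completes the proof. ∎

### C.2 Proof of Theorem 1(b)

Let $H=H(n,L)$ and $\rho=3\sqrt{L\ell}$.

**Shortlist-DA**

1. Sample each edge of $H$ $\lceil\sigma^2/L\rceil$ times, and estimate the players' ranks.
2. Call an edge *doubtful* if another edge at the same player has an estimate within $2\rho$ of its own. Broadcast the doubtful edges.
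3. Take $\lceil60\sigma^2\ln\ell\rceil$ fresh samples of each doubtful edge, and round the new estimates to integers.
4. Broadcast each player's order of her neighbors in $H$. Compute the outcome of arm-proposing DA on $H$, and play it forever.

Whp $H$ has maximum degree $(1+o(1))L$, so step 1 takes at most $(1+o(1))(L+\sigma^2)$ rounds. Each estimate has variance at most $L$, and whp all of them are within $\rho$ of the truth.

Doubtful edges are then $4\rho$-crowded. In Lemma C.1 we have $2n\theta=8\rho L^2=O(\ell^{5.5})$. So whp there are at most $\ell^6$ doubtful edges, with at most 60 at any agent. Steps 2 and 3 take $O(\ell+\sigma^2\ln\ell)$ rounds. A rounded estimate is wrong with probability at most $2\ell^{-7.5}$, so whp all of them are right.

Each player now knows her true order on $H$. For any two of her edges, either the first estimates differ by more than $2\rho$, or both exact ranks are known. This order is one of at most $(2L)!$ possibilities, so it fits in $O(\ell\ln\ell)$ symbols.

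By (F3), arm-proposing DA on the true market never leaves $H$, so step 4 returns a stable matching. The total time is at most $(1+o(1))L+O(\sigma^2\ln\ell)$. ∎

### C.3 Proof of Theorem 2(b)

Shortlist-DA uses only the ordered top $L$ of each arm. It is enough to make these lists public. Split the players as evenly as possible into $G=\lceil n^{1/3}\rceil$ groups.

**Tournament-DA**

1. In round $t=1,\dots,n$, all of group $g$ attempts arm $g+t \bmod n$. Call the winner the group's *champion* at that arm.
2. At each arm, hold all pairwise contests among its $G$ champions. *Select* the groups of the best $L$ champions.
3. Send each selected group to that arm $L$ times, with earlier winners dropping out. Call the winners *finalists*.
4. At each arm, hold all pairwise contests among its $L^2$ finalists. Then run Shortlist-DA.

If a player is in an arm's top $L$, then so is her group's champion. Her group is thus selected, and she becomes a finalist. Step 4 therefore reveals the required lists.

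Whp each player is champion at no more than $2G$ arms, so step 2 takes $O(G^2)$ rounds.

To bound step 3, read an arm's ranking from the top. While fewer than $L$ groups have appeared, the next new group is any specified one with probability at most $4/G$. An arm thus selects a given group with probability at most $4L/G$, independently across arms. Whp each group is selected at most $8nL/G$ times. Edge-coloring the graph between arms and their selected groups completes step 3 in $O(nL^2/G)$ rounds, with idle players sent to an unused arm.

In step 4, each agent occurs in $O(nL^3/G)$ contests. The lists are therefore public after $n+\tilde O(n^{2/3})$ rounds, and Theorem 1(b) finishes the proof. ∎

### C.4 Proof of Theorem 3(b)

Set $R_0=n$, $R_1=\lceil n^{0.55}\rceil$ and $R=R_2=\lceil n^{0.3}\rceil$. Put $\rho_j=4\sqrt{\ell R_j}$ and $S=\lfloor4nL/R\rfloor$.

**Lemma C.2 (An Intermediate Stable Matching).** *Whp $H(R,S)$ contains a stable matching $M^*$ of the whole market.*

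*Proof.* Generate the players' rankings from uniform scores $X_{ia}$. Call a pair *acceptable* if $X_{ia}\le p=R/(2n)$. Whp each player has at most $R$ acceptable arms, and each arm has at least $L$ acceptable players in its top $S$.

Form an auxiliary market. Each arm moves its acceptable players to the front of its list, keeping the order within both parts. Each score $X$ becomes $X/p$ if its pair is acceptable, and $(X-p)/(1-p)$ otherwise.

The new arm rankings are independent, and they are uniform by symmetry. Given the acceptable pairs and the arms' rankings, the new scores are independent and uniform. So the auxiliary market is again uniformly random.

By (F3), whp its arm-optimal matching $M^*$ uses only the top $L$ of each new list. It then consists of acceptable pairs in $H(R,S)$. A pair blocking $M^*$ in the original market would be acceptable, because its player prefers it to an acceptable pair. Both sides order their acceptable partners identically in the two markets, so this pair would also block in the auxiliary market. ∎

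**Duel-DA.** The arms use the rule of Section 5, and the players keep intervals of the same radius. In rank units this radius is $4\sigma\sqrt{\ell/k}$ after $k$ samples. Let $H_0$ be the complete bipartite graph.

1. For $j=0,1,2$, sample each edge of $H_j$ $\lceil\sigma^2/R_j\rceil$ times. If $j<2$, let $H_{j+1}$ consist of the edges of $H_j$ whose estimated player rank is at most $1.5R_{j+1}$, and broadcast it.
2. For each arm and each two of its neighbors in $H_2$, hold a *duel* of $\lceil5\ell\rceil$ contests. Call the duel *split* if both players win at least once.
3. Sample each edge that belongs to a split duel $\lceil300\sigma^2\ell\rceil$ times. Decide each split duel by one more contest.
4. Let $H_3$ contain each arm's best $16L$ neighbors in $H_2$. Each player broadcasts those of her $H_3$-edges whose intervals meet the interval of another of her $H_3$-edges. Sample each of these $\lceil300\sigma^2\ell\rceil$ times.
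5. Broadcast each player's order on $H_3$. Compute the outcome of *player*-proposing DA on $H_3$, and play it forever.

**The intervals are valid.** Let $k_0=\lceil\sigma^2/n\rceil$. After the first sampling stage, every pair has at least $k_0$ samples, and the schedule below lasts fewer than $n^2k_0$ rounds. By the Gaussian maximal inequality, a given interval misses the truth for some sample count in $[k,2k)$ with probability at most $2n^{-4}$. Take a union bound over the $2n^2$ reward sequences and $O(\ell)$ dyadic ranges. Whp, all intervals with sample counts in $[k_0,n^2k_0]$ contain the truth.

**Step 1 screens correctly.** After stage $j$, the radii on $H_j$ are at most $\rho_j$. For $j=0,1$ we have $\rho_j\le R_{j+1}/2$, and so
$$H(R_{j+1},n)\subseteq H_{j+1}\subseteq H(2R_{j+1},n).$$
Whp this graph has maximum degree at most $4R_{j+1}$. Step 1 thus takes $n+O(R_1+\sigma^2)$ rounds.

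**Steps 2 and 3 reveal the arms' orders on $H_2$.** There are $O(nR^2)$ duels, and they take $O(R^2\ell)$ rounds. While the intervals are valid, the better player wins each contest with conditional probability at least $1/2$. Since $2^{-5\ell}\le n^{-3}$, whp the better player wins at least once in every duel. Duels that are not split therefore give the true order.

In a split duel the two intervals overlapped at some time, so the arm's ranks of the two players differ by at most $4\rho_2$. Apply Lemma C.1 to $H(2R,n)$ with the sides exchanged, where $\theta=16\rho_2R^2/n=\tilde O(n^{-0.25})$. The edges of split duels have maximum degree at most 60, so step 3 takes $O(1+\sigma^2\ell)$ rounds. Their radii are then below $1/4$. The relevant intervals are disjoint, and the final contests are decided correctly.

**Step 4 reveals the players' orders on $H_3$.** By Chernoff bounds, whp every arm has the following two properties.

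- At most $16L$ of its top $S$ players have $r_i(a)\le2R$. The mean is at most $8L$.
- At least $16L$ of its top $8S$ players have $r_i(a)\le R$. The mean is $(32-o(1))L$.

Consequently,
$$H(R,S)\subseteq H_3\subseteq H(2R,8S).$$
The edges broadcast in step 4 are $4\rho_2$-crowded in $H(2R,8S)$, for which $\theta=\tilde O(n^{-0.15})$. By Lemma C.1, step 4 takes $O(\ell+\sigma^2\ell)$ rounds. Any two $H_3$-edges of a player either had disjoint intervals before this step or have disjoint intervals after it. She therefore knows their order, and step 5 takes $O(L)$ rounds.

**The output is stable.** Let $M$ be the output. The matching $M^*$ of Lemma C.2 lies in $H_3$ and is stable there. By (F1), every player weakly prefers $M$ to $M^*$. Hence $M$ is perfect and $r_i(M)\le R$ for all $i$.

Suppose that $(i,a)$ blocks $M$ in the whole market. Then $r_i(a)<R$, so $(i,a)\in H_2$. Arm $a$ prefers $i$ to its partner, who is among its best $16L$ neighbors in $H_2$. So $(i,a)\in H_3$, which contradicts the stability of $M$ in $H_3$.

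The total time is $n+\tilde O(n^{0.6})+O(\sigma^2\ell)$. ∎
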